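# Concave Łukasiewicz Programs with a Number Domain Capture Fixed-Point Logic with Counting, but Need Exponential Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraints from the concave fragment of Łukasiewicz logic turn the training of a kernel machine, and inference in probabilistic soft logic, into a convex quadratic program. In this paper we determine what such programs compute when the knowledge base is fixed and the sample varies. A sample of size $n$ is described by given Boolean predicates and comes with the ordered numbers $0,\dots,n$. We show that the classifications obtained by thresholding an exact optimum are precisely those definable in fixed-point logic with counting. All of them are obtained by kernel machines with the Kronecker kernel and polynomial penalties, and also by probabilistic soft logic with unit weights. We then prove that high precision is unavoidable. For every knowledge base, whatever its auxiliary predicates, there are Horn theories on which an assignment within $2^{-\Omega(n)}$ of the optimum, relative to the total weight, confuses a consequence with a non-consequence. For the kernel machines above, the margin of the exact optimum is itself exponentially small. No complexity assumption is used.

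**Keywords:** Learning from constraints, Łukasiewicz logic, Quadratic programming, Probabilistic soft logic, Descriptive complexity

## 1 Introduction

In learning from constraints, a knowledge base is translated into penalties and the unknown predicates are found by optimization [9]. Giannini, Diligenti, Gori and Maggini [10, 11] identified the Łukasiewicz formulas whose penalties are convex, and showed that with these formulas a kernel machine is trained by quadratic programming. Probabilistic soft logic (PSL) [5] uses the clauses of the same fragment. These results tell us which constraints may be written. Here we ask which conclusions the resulting optimizer can draw, when the knowledge base is designed freely and may contain auxiliary predicates.

Several connections between convex optimization and logic are known. Linear and convex quadratic programs can be compressed by colour refinement [16, 19]. Anderson, Dawar and Holm [1] expressed linear programming in fixed-point logic with counting (FPC). Closest to our question, Atserias, Dawar and Ochremiak [3] proved that polynomial-size symmetric linear programs are equivalent to polynomial-size symmetric threshold circuits, whose uniform version is FPC. Their programs are supplied separately for each input size and consist of hard inequalities of arbitrary length. A knowledge base in the concave fragment is much more restricted. It is finite, its constraints are soft, and no clause sums over an unbounded set of atoms. Moreover, every clause with two or more literals is satisfied by the constant assignment $1/2$. Counting logics have also been used to describe neural computation over relational data [21].

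In this paper we prove two theorems about samples described by given Boolean predicates.

First, if an ordered domain of numbers is available, programs in the concave fragment compute exactly the FPC queries (Theorem 1). This already holds for the primal problem of [10] with the Kronecker kernel and polynomial penalties, and for PSL without hard rules or summation variables. The number domain cannot be dropped.

Second, no such program performs Horn deduction stably (Theorem 3). For any fixed bound on the number of variables and on the arities, the ratio between the total weight and the tolerance of the solver must be exponential in the sample size. Thus approximate optimization is strictly weaker than exact optimization, on the very kind of rule for which the fragment is most often used.

The inclusion in FPC adapts [1, 16, 19]. The converse and the lower bound are our contribution. For the converse we order a computation by geometric scales, an idea familiar from the P-completeness of maximum flow [12]. The lower bound uses parity gadgets in the style of [6, 7], short derivations as in [14], and an approximate form of the fractional isomorphisms of [4]. Exponential coefficients are known to be necessary in low-degree Sherali–Adams proofs of certain formulas [13]. That result concerns one proof system, whereas ours covers every encoding by a knowledge base.

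Section 2 defines the programs and recalls FPC. Section 3 builds constraints that count, and Section 4 proves the characterization. Section 5 treats precision.

## 2 Programs in the Concave Fragment

On $[0,1]$ we use
$$\neg x=1-x,\qquad x\wedge y=\min\{x,y\},\qquad x\oplus y=\min\{1,x+y\},\qquad x\to y=\neg x\oplus y .$$
Inside formulas, $2x$ stands for $x\oplus x$ and $3x$ for $x\oplus x\oplus x$. The fragment $(\wedge,\oplus)^*$ consists of the formulas built from literals by $\wedge$ and $\oplus$. They are concave, and each is equivalent to a conjunction of clauses [10]. A *clause* is a strong disjunction of literals, with repetitions allowed. It has value 1 exactly when its literals sum to at least 1. For instance, $x\to y\oplus z$ requires $y+z\ge x$.

A *sample* is a finite structure $\mathcal A$ over a fixed relational vocabulary, with universe $A$ of size $n\ge1$. We add the *number domain* $N=\{0,\dots,n\}$. Each argument of a predicate ranges over $A$ or over $N$. The *given* predicates are the relations of $\mathcal A$, equality, and the order, successor, first element and last element of $N$. They are Boolean and are not optimized. No order on $A$ is assumed.

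**Definition 1.** *A Łukasiewicz program consists of:*

- *finitely many learnable predicates $p_j$, including an output predicate $q$ with arguments in $A$;*
- *finitely many sentences $\forall\bar x\,\varphi_h$, with $\varphi_h\in(\wedge,\oplus)^*$ over given and learnable atoms;*
- *for each $h$, an exponent $e_h\in\{1,2\}$, an aggregator $\mathrm{Agg}^h\in\{\max,\sum\}$, and a weight $w_h$, which is a polynomial in $n$ with nonnegative rational coefficients;*
- *a flag $\kappa\in\{0,1\}$.*

*An assignment $\mathbf p$ gives a value in $[0,1]$ to each ground learnable atom. The program minimizes*
$$F(\mathbf p)=\kappa R(\mathbf p)+\sum_h w_h\,\mathrm{Agg}^h_{\bar a}\,V_h(\mathbf p,\bar a),\tag{1}$$
*where $\bar a$ ranges over the groundings of $\varphi_h$ and*
$$V_h(\mathbf p,\bar a)=\big(1-\varphi_h(\mathbf p,\bar a)\big)^{e_h},\qquad R(\mathbf p)=\frac12\sum_j\sum_{\bar u}\big(p_j(\bar u)-\operatorname{mean}p_j\big)^2 .$$
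*The width of the program is the maximum of the numbers of variables in its sentences and the arities of its learnable predicates.*

Each $V_h$ is convex in $\mathbf p$ and takes values in $[0,1]$. Two special cases will be important.

A *kernel machine* is the primal problem of [10] with the Kronecker kernel, so that $p_j(\bar u)=\omega_j(\bar u)+b_j$. Eliminating the biases and the slack variables gives (1) with $\kappa=1$ and all exponents 1. The pointwise constraints become summed clauses of weight $C_1$ with one learnable literal. The logical constraints have weight $C_2$ and aggregator $\max$.

A *PSL program* has $\kappa=0$, and all its sentences are summed clauses with constant weights. Clauses with repeated literals are arithmetic rules in the syntax of [5].

**Definition 2.** *A query $Q$ assigns to each sample a relation $Q(\mathcal A)$ on $A$ of fixed arity, invariantly under isomorphisms. A program computes $Q$ if, for every sample and every optimal assignment,*
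$$Q(\mathcal A)=\{\bar a: q(\bar a)>1/2\}.$$

### 2.1 Fixed-Point Logic with Counting

FPC extends Boolean first-order logic over $A$ and $N$ by two constructs. The comparison $\#w\,\psi>\#w'\chi$ holds if more values of $w$ satisfy $\psi$ than values of $w'$ satisfy $\chi$. The inflationary fixed point of $\chi(Z)$ is the limit of the stages $Z^\nu=\bigcup_{\mu<\nu}\chi(Z^\mu)$. This is one of several equivalent presentations; see [20].

A *counting network* is a finite set of relation symbols, each with one rule
$$X(\bar u)\ \leftarrow\ \#w\,\alpha^1(\bar u,w)>\#w'\,\alpha^0(\bar u,w').\tag{2}$$
Here $\alpha^1$ and $\alpha^0$ are atoms over given predicates or network symbols, and need not use all the displayed variables. The relations are initially empty, and in each round all rules are applied simultaneously. The next lemma is the usual unfolding of a formula into a circuit.

**Lemma 1.** *For every FPC query $Q$ there are a counting network, a symbol $X_0$ and an integer $d$ such that, on every sample, $X_0=Q(\mathcal A)$ after $(n+1)^d$ rounds.*

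*Proof.* If both counted variables are dummy variables of the same sort, (2) expresses "$\alpha^1$ and not $\alpha^0$". Together with the true atom $w=w$, this gives all Boolean connectives. A comparison with $\#j\,(j<j)$ gives existential quantification.

Rename the bound variables apart. Give each fixed-point operator a counter, that is, a tuple of number variables long enough to enumerate its stages lexicographically. For each subformula $\chi$ introduce a symbol $X_\chi$, whose arguments are the variables and counters in scope. Its intended value is that of $\chi$ when each fixed-point variable denotes the stage named by its counter.

Consider an operator with variable $Z$, body $\chi$ and counter $\bar\nu$. Express an atom $Z(\bar y)$ by "$X_\chi(\bar\mu,\bar y)$ for some $\bar\mu<\bar\nu$", and the operator itself by "$X_\chi(\bar\mu,\bar y)$ for some $\bar\mu$", keeping the outer arguments unchanged. With auxiliary symbols, all these definitions take the form (2).

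A ground atom is permanently correct one round after the atoms on which it depends. A conjunction with a false guard $\bar\mu<\bar\nu$ depends only on that guard. The dependencies therefore follow the stage-by-stage evaluation of the formula and have no cycles. Hence as many rounds as there are ground atoms suffice. ∎

## 3 Constraints That Count

We fix a network from Lemma 1 and put $T=(n+1)^d$. Each comparison will be decided by two atoms that compete to cover a demand. Later rounds work at much smaller scales, so they cannot overturn earlier decisions.

### 3.1 Logical Constraints

We read tuples over $N$ as numbers in lexicographic order. Being first, being last and being consecutive are then quantifier-free conditions on the given predicates. A clause can be restricted to the groundings that satisfy such a condition: write the condition in disjunctive normal form and, for each disjunct, add its negated literals to a copy of the clause. Thus all the clauses below come from one finite knowledge base.

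Let $D$ be $1$ plus $2(n+1)$ times the number of ground atoms of the network. Choose an integer $f$ such that
$$E=(n+1)^f\quad\text{and}\quad\varepsilon=3^{-E}\quad\text{satisfy}\quad D\varepsilon\le\tfrac1{12}\quad\text{for all }n\ge1 .$$

*Scales.* We use atoms $s[j]$, $0\le j<TE$, with the clauses
$$3s[0],\qquad s[j]\to3s[j+1].\tag{3}$$
For $0\le t<T$ write $s_t=s[(t+1)E-1]$. Its least admissible value is $\sigma_t=\varepsilon^{t+1}$.

*Gates.* A gate is a pair $v=(t,X(\bar u))$ with $0\le t<T$. Its *value* is the truth value of $X(\bar u)$ after round $t+1$. For $i\in\{0,1\}$ the gate has an atom $m_v^i$, called a *rail*, atoms $y_v^i[l]$ for $l\in N^2$, and an atom $r_v^i[w]$ for each value $w$ of the variable counted with $\alpha^i$. It also has atoms $z_v[j]$ for $0\le j<E$. Its clauses are
$$\begin{gathered}
s_t\to m_v^0\oplus m_v^1,\qquad m_v^i\to2y_v^i[l],\qquad I^i_{v,w}\to m_v^i\oplus r_v^i[w],\\
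m_v^1\to3z_v[0],\qquad z_v[j]\to3z_v[j+1].
\end{gathered}\tag{4}$$

The *input* $I^i_{v,w}$ is defined as follows.

- If $\alpha^i(\bar u,w)$ is a true given atom, the input is $s_t$.
- If it is a network atom and $t\ge1$, the input is $z_{v'}[E-1]$, where $v'=(t-1,\alpha^i(\bar u,w))$.
- Otherwise the input is 0 and the clause is omitted.

We call the atoms in (3) and (4) *core* atoms.

*Output.* For each tuple $\bar a$, with $v=(T-1,X_0(\bar a))$, we use four atoms $x,q',q'',q$ with argument $\bar a$, and the clauses
$$z_v[E-1]\to2x,\qquad 2q'\oplus x,\qquad q'\to2q'',\qquad q\oplus q'.\tag{5}$$

Once the vector $\mathbf m$ of rails is fixed, every other core atom has a least admissible value. With $(u)_+=\max\{0,u\}$, these values are
$$s[j]=3^{-j-1},\quad y_v^i[l]=\tfrac12m_v^i,\quad z_v[j]=3^{-j-1}m_v^1,\quad r_v^i[w]=(I^i_{v,w}-m_v^i)_+ .\tag{6}$$

We now define the *intended assignment* $\mathbf p^*$, with rails $\mathbf m^*$. If a gate $v$ at time $t$ has value $i$, set $m_v^i=\sigma_t$ and $m_v^{1-i}=0$. Complete the core by (6), and make the four inequalities expressed by (5) tight. Then $\mathbf p^*$ satisfies all the clauses, and its output is
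$$q(\bar a)=\tfrac12+\tfrac14\varepsilon\,m_v^1 .$$
This exceeds $1/2$ exactly when $\bar a\in Q(\mathcal A)$.

### 3.2 Pointwise Constraints

We label every ground learnable atom as false. The resulting loss is the sum $S(\mathbf p)$ of all these atoms. We first study its effect on a single gate.

**Lemma 2.** *Let $\sigma>0$ and $\frac13\le\lambda\le\frac12$, and let $c_0,c_1$ be integers in $[0,M-1]$. For $m^0,m^1\ge0$ with $m^0+m^1\ge\sigma$, put*
$$G(m)=M(m^0+m^1)+\lambda m^1+c_0(\sigma-m^0)_++c_1(\sigma-m^1)_+ .$$
*Let $i=1$ if $c_1>c_0$, and $i=0$ otherwise. Let $m_*$ be the point with $m^i=\sigma$ and $m^{1-i}=0$. Then*
$$G(m)-G(m_*)\ge\tfrac16\|m-m_*\|_1 .$$

*Proof.* The slope of $G$ in each coordinate is at least 1, which settles the case $m^i\ge\sigma$.

Otherwise let $u=\sigma-m^i>0$ and $u'=m^{1-i}-u\ge0$. Starting from $m_*$, move the amount $u$ from coordinate $i$ to the other coordinate. This increases $G$ by $|c_1-c_0-\lambda|\,u\ge u/3$. Then raise the other coordinate by $u'$, which increases $G$ by at least $u'$. Finally, $\|m-m_*\|_1=2u+u'$. ∎

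**Lemma 3.** *If $\mathbf p$ satisfies (3)–(5), then $\|\mathbf p-\mathbf p^*\|_\infty\le12\,\big(S(\mathbf p)-S(\mathbf p^*)\big)$.*

*Proof.* Let $\mathbf m$ be the rails of $\mathbf p$, and let $\hat{\mathbf p}$ be their completion (6). On the core we have $\mathbf p\ge\hat{\mathbf p}$; let $B\ge0$ be the sum of the differences. Also, $m_v^0+m_v^1\ge\sigma_t$ at every gate.

Put $M=1+\frac12(n+1)^2\ge n+2$ and $\lambda=\sum_{j=1}^E3^{-j}$. The atoms $s[j]$ have the same values in $\hat{\mathbf p}$ and $\mathbf p^*$. In $\hat{\mathbf p}$, the atoms of a gate $v$ sum to
$$M(m_v^0+m_v^1)+\lambda m_v^1+\sum_{i,w}(I^i_{v,w}-m_v^i)_+ .$$
Replace each input by its value in $\mathbf p^*$, which is $\sigma_t$ or 0. The expression becomes the function $G$ of Lemma 2, where $c_1$ and $c_0$ are the two counts in (2). The replacement changes only the terms whose input comes from a gate $v'$. It changes each of them by at most $\varepsilon$ times the deviation of $m^1_{v'}$ from its intended value.

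For each output tuple, (5) implies that the four numbers
$$\delta_1=2x-\varepsilon m_v^1,\qquad\delta_2=2q'+x-1,\qquad\delta_3=2q''-q',\qquad\delta_4=q+q'-1$$
are nonnegative. They vanish in $\mathbf p^*$, and
$$x+q'+q''+q=\tfrac54+\tfrac38\varepsilon m_v^1+\tfrac38\delta_1+\tfrac14\delta_2+\tfrac12\delta_3+\delta_4 .$$

Let $\Delta$ be the sum of all the $\delta$'s over all output tuples. A rail feeds at most $D$ terms, counting the output. Hence
$$S(\mathbf p)-S(\mathbf p^*)\ \ge\ B+\big(\tfrac16-D\varepsilon\big)\|\mathbf m-\mathbf m^*\|_1+\tfrac14\Delta\ \ge\ \tfrac1{12}\big(B+\|\mathbf m-\mathbf m^*\|_1+\Delta\big).$$

By (6), a core atom differs from its intended value by at most $B+\|\mathbf m-\mathbf m^*\|_1$. Solving successively for $x,q',q'',q$ shows that an output atom differs by at most $\Delta+\|\mathbf m-\mathbf m^*\|_1$. ∎

### 3.3 Soft Violations

Although the signals are exponentially small, polynomial penalties suffice to protect them. Let $P=P(n)$ be the number of ground learnable atoms.

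**Proposition 1.** *If every ground clause (3)–(5) has value at least $1-\xi$ under $\mathbf p$, where $\xi\ge0$, then*
$$S(\mathbf p)-S(\mathbf p^*)\ge\tfrac1{12}\|\mathbf p-\mathbf p^*\|_\infty-(P+1)\,\xi .$$

*Proof.* Every clause has at least two positive occurrences of learnable atoms and at most one negative occurrence. Obtain $\mathbf p'$ by adding $\xi$ to every learnable atom and truncating at 1. In each clause, either a positive literal reaches 1, or the sum of the literals grows by at least $2\xi-\xi$. So $\mathbf p'$ satisfies all the clauses. Now apply Lemma 3 to $\mathbf p'$, using $S(\mathbf p')\le S(\mathbf p)+P\xi$ and $\|\mathbf p'-\mathbf p\|_\infty\le\xi$. ∎

## 4 The Power of Quadratic Programming

For the upper bound we use three known facts.

1. In a coloured graph defined from the sample, FPC defines the stable partition produced by colour refinement, a linear order on its classes, and their sizes [20].
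2. On linearly ordered data, FPC defines every polynomial-time computable query [17, 22].
3. An exact optimum of a rational convex quadratic program, if one exists, is computable in polynomial time [18].

**Proposition 2.** *Every query computed by a Łukasiewicz program is definable in FPC.*

*Proof.* Form a graph whose vertices are the ground learnable atoms and the groundings $(h,\bar a)$. Join each grounding to its $i$-th learnable atom by an edge labelled $i$. Colour an atom by its predicate symbol. Colour a grounding by $h$ and by the values of its given atoms. Apply colour refinement.

Fix a stable class of groundings. The $i$-th atoms of its members lie in one class of atoms, and every atom of that class occurs equally often among them. Given $\mathbf p$, let $\bar{\mathbf p}$ be its average over each class of atoms. By Jensen's inequality, $V_h(\bar{\mathbf p},\bar a)$ is at most the average of $V_h(\mathbf p,\cdot)$ over the class of $(h,\bar a)$. So averaging increases neither the sums nor the maxima in (1). It preserves the mean of each predicate and does not increase $R$. Hence some optimum is constant on the classes.

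Restrict (1) to such assignments and introduce slack variables for the clauses. This gives a convex quadratic program whose variables and constraints are indexed by ordered classes, and whose coefficients are computable from their sizes and from $n$. By the three facts, FPC defines an optimum of this program, and so it defines the union of the classes on which $q>1/2$. By Definition 2, this union is the query. ∎

**Theorem 1.** *For a query $Q$ on samples equipped with the number domain, the following are equivalent.*

1. *$Q$ is definable in FPC.*
2. *$Q$ is computed by a kernel machine with the Kronecker kernel and with $C_1,C_2$ polynomial in $n$.*
3. *$Q$ is computed by a PSL program whose weights and exponents all equal 1.*
4. *$Q$ is computed by a Łukasiewicz program.*

*In items 2 and 3, the program can be chosen to have a unique optimal assignment on every sample.*

*Proof.* Items 2 and 3 imply item 4, which implies item 1 by Proposition 2. Assume item 1 and take the constraints of Section 3. For an assignment $\mathbf p$, let $\xi$ be its largest violation of a ground clause (3)–(5).

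For item 2, choose $C_1=13P$ and $C_2=(P+1)C_1$. The partial derivatives of $R$ have absolute value at most 1, so $R(\mathbf p)-R(\mathbf p^*)\ge-P\|\mathbf p-\mathbf p^*\|_\infty$. The logical penalty is at least $C_2\xi$ at $\mathbf p$ and is zero at $\mathbf p^*$. Proposition 1 gives
$$F(\mathbf p)-F(\mathbf p^*)\ge\Big(\frac{C_1}{12}-P\Big)\|\mathbf p-\mathbf p^*\|_\infty .$$
Hence $\mathbf p^*$ is the unique optimum.

For item 3, the summed unit clauses $\neg p_j(\bar u)$ contribute $S(\mathbf p)$. Adding to a clause the false literal $l<l$, for a new number variable $l$, multiplies the number of its groundings by $n+1$. After a constant number of such additions, each ground clause (3)–(5) is counted at least $P+1$ times. Proposition 1 then gives $F(\mathbf p)-F(\mathbf p^*)\ge\frac1{12}\|\mathbf p-\mathbf p^*\|_\infty$. ∎

The known results on FPC now transfer to both learning schemes.

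**Corollary 1.** *The programs of items 2 and 3 decide every polynomial-time property of linearly ordered samples [17, 22], and every polynomial-time property of graphs that exclude a fixed minor [15]. They decide whether an arbitrary graph has a perfect matching [1]. No Łukasiewicz program decides the solvability of linear equations modulo 2 presented as unordered samples [2].*

**Proposition 3.** *Without the number domain, no Łukasiewicz program decides whether $n$ is even.*

*Proof.* Take samples whose relations are empty. Averaging over the permutations of $A$ gives an optimum in which each atom depends only on its predicate and on the equalities among its arguments. Once $n$ exceeds the width, the restriction of (1) to these assignments is one fixed semialgebraic function of $n$ and of finitely many variables. By the Tarski–Seidenberg theorem, the real values of $n$ for which it has an optimum with $q>1/2$ form a finite union of intervals. The answer is therefore eventually constant. ∎

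## 5 Precision on Horn Theories

In Section 3, the outputs on accepted and rejected tuples differ by an exponentially small amount. We now show that no other construction avoids this. Throughout this section the weights may be arbitrary nonnegative reals, and $W=\sum_hw_h$.

A *Horn theory* is a sample with a unary relation $\mathrm{Fact}$ and a ternary relation $\mathrm{Rule}$. The atom $\mathrm{Rule}(x,y,z)$ means that $x$ and $y$ together imply $z$. The *consequences* form the least set that contains the facts and is closed under the rules. This is an FPC query.

### 5.1 The Direct Encoding

Take $\kappa=0$ and exponents 1. Give weight 1 to the summed clause $\neg q(x)$, and weight $2n2^n$ to each of
$$\mathrm{Fact}(x)\to q(x),\qquad\neg\mathrm{Rule}(x,y,z)\oplus\neg q(x)\oplus\neg q(y)\oplus q(z).$$
Let $q^*$ be the indicator of the consequences, and let $\xi$ be the largest violation of these two clauses. Induction on the depth of a derivation gives $1-q\le2^n\xi$ on every consequence. It follows that $F(q)-F(q^*)\ge\|q-q^*\|_1$.

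So with weights $2^{O(n)}$, every assignment within $1/3$ of the optimum classifies correctly. We shall see that this order of growth is optimal among all encodings of bounded width.

### 5.2 Theories That Are Hard for Every Encoding

Fix $k\ge3$ and put $g=6k^2$. Since free groups are residually finite, there is a finite group $\Gamma$ with elements $\gamma_0,\gamma_1,\gamma_2$ in which no nonempty reduced word of length at most $2g$ in these elements equals the identity.

For $L\ge1$, the *nodes* are the pairs $(t,\gamma)\in\{0,\dots,L\}\times\Gamma$, and $t$ is the *level* of the node. The *triples* are the sets
$$\{(t,\gamma\gamma_0),\ (t-1,\gamma\gamma_1),\ (t-1,\gamma\gamma_2)\},\qquad1\le t\le L,\quad\gamma\in\Gamma .$$
Each node of positive level is the top of exactly one triple.

The theory $\mathcal H_L$ has the propositions $(v,i)$, where $v$ is a node and $i\in\mathbb F_2$. Thus $n=2|\Gamma|(L+1)$. Its facts are the propositions $(v,0)$ with $v$ at level 0. For each triple with top $v$ and lower nodes $u,u'$, and all $i,i'\in\mathbb F_2$, it has the rule that $(u,i)$ and $(u',i')$ imply $(v,i+i')$. Its consequences are exactly the propositions $(v,0)$.

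Call a family of triples *connected* if its incidence graph is connected.

**Lemma 4.** *In a connected family of $s$ triples, with $1\le s\le g$, at least $s+2$ nodes belong to exactly one triple.*

*Proof.* Crossing a triple from position $i$ to position $j\ne i$ multiplies the group coordinate by $\gamma_i^{-1}\gamma_j$. A node occupies different positions in different triples. A cycle in the incidence graph would therefore give a nonempty reduced relation of length at most $2g$.

So the incidence graph is a tree. It has $3s$ edges and hence covers $2s+1$ nodes. At least $2(2s+1)-3s=s+2$ of these are covered once. ∎

We add sets of nodes by symmetric difference, and write $\partial\mathcal C$ for the sum of a family $\mathcal C$ of triples. Put $\rho=2^{1/g}$, and give a set $Y$ of nodes the weight $\|Y\|=\sum_{(t,\gamma)\in Y}\rho^t$. For $|Y|\le k$ define
$$\nu(Y)=\min\{\|Y+\partial\mathcal C\|:\ |\mathcal C|\le g\}.$$
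Clearly $\nu$ vanishes on the empty set and on each triple.

**Lemma 5.** *If $Y$ and $Y'$ are subsets of one set of at most $k$ nodes, then $\nu(Y+Y')\le\nu(Y)+\nu(Y')$. If $v$ has level $t$, then $\nu(\{v\})=\rho^t$.*

*Proof.* Choose a minimizer $\mathcal C$ for $Y$ with as few triples as possible. Its connected components cover disjoint sets of nodes. Each component meets $Y$, since otherwise it could be deleted.

The levels in one component differ by at most $g$, so the weights of its nodes lie in an interval $[\omega,2\omega]$. Suppose that the component has $s\ge3k$ triples. By Lemma 4, its nodes contribute at least $(s+2-k)\omega>2k\omega$ to $\|Y+\partial\mathcal C\|$. After deleting the component they would contribute at most $2k\omega$, a contradiction.

Thus $|\mathcal C|\le3k^2=g/2$. The symmetric difference of such minimizers for $Y$ and $Y'$ is then admissible for $Y+Y'$, which proves the inequality.

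For $Y=\{v\}$, a nonempty $\mathcal C$ is a single component containing $v$. By Lemma 4, $Y+\partial\mathcal C$ then has at least two nodes, each of weight at least $\rho^t/2$. So the minimum is $\rho^t$. ∎

To turn this local norm into local probability distributions, we use the following result.

**Theorem 2 (Deza and Maehara [8]).** *For every $r$ there is $\theta>0$ such that, for every metric space $(Z,d)$ with at most $r$ points, $(Z,d^\theta)$ embeds isometrically in a Euclidean space.*

Take $\theta$ for $r=2^k$, put $\eta=\rho^{-\theta L}$, and fix a node $v_*$ at level $L$. For a set $U$ of nodes, call $x\in\mathbb F_2^U$ *good* if it vanishes at the nodes of level 0 and sums to zero on every triple contained in $U$.

**Lemma 6.** *There are probability distributions $\mu_U$ on $\mathbb F_2^U$, for $|U|\le k$, such that:*

1. *the marginal of $\mu_U$ on $U'\subseteq U$ is $\mu_{U'}$;*
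2. *$x\sim\mu_U$ is good with probability at least $1-(k+1)\eta$;*
3. *if $v_*\in U$, then $x_{v_*}$ is uniformly distributed.*

*Proof.* Put $\phi(Y)=\exp(-\eta\,\nu(Y)^{2\theta})$. By Lemma 5, $\nu(Y+Y')$ is a pseudometric on the subsets of $U$. Identify points at distance zero and apply Theorem 2. Since the Gaussian kernel is positive semidefinite, so is the matrix $\big(\phi(Y+Y')\big)_{Y,Y'\subseteq U}$.

Write $x(Y)=\sum_{v\in Y}x_v$. The eigenvalues of this matrix, divided by $2^{|U|}$, are
$$\mu^0_U(x)=2^{-|U|}\sum_{Y\subseteq U}\phi(Y)(-1)^{x(Y)},\qquad x\in\mathbb F_2^U .$$
They are nonnegative and sum to $\phi(\emptyset)=1$. Under this distribution $\mathbb E(-1)^{x(Y)}=\phi(Y)$, which does not depend on $U$. Hence the marginals are consistent. Every triple in $U$ sums to zero almost surely. A node of level 0 has value 1 with probability $(1-e^{-\eta})/2\le\eta$.

By Lemma 5, $\beta=\phi(\{v_*\})=e^{-1/\eta}\le\eta$. Define $\mu_U$ as follows. With probability $\beta/(1+\beta)$, take the indicator of $v_*$ restricted to $U$. Otherwise, sample from $\mu_U^0$. This preserves consistency, adds at most $\eta$ to the probability of not being good, and makes $\mathbb E(-1)^{x_{v_*}}=0$. ∎

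**Theorem 3.** *For every $k$ there are $c>0$ and arbitrarily large Horn theories, each with a consequence $a$ and a non-consequence $b$, such that the following holds. Let $n$ be the number of propositions. Take any Łukasiewicz program of width at most $k$, with a unary output $q$ and total weight $W$. The program may use the number domain and may depend on $n$.*

1. *Some assignment has $q(a)=q(b)$ and objective at most $\min F+W2^{-cn}$.*
2. *If $\kappa=1$, or if the program contains the summed and squared clause $\neg q(x)$ with weight at least $1/2$, then every optimal assignment satisfies*
$$\big(q(a)-q(b)\big)^2\le W2^{-cn}.$$

*Proof.* We may assume $k\ge3$. Take $\mathcal H_L$, with $a=(v_*,0)$ and $b=(v_*,1)$.

Let $\bar u$ be a tuple of at most $k$ propositions and numbers, and let $U$ be the set of nodes occurring in it. For $x\in\mathbb F_2^U$, obtain $x\bar u$ by replacing each $(v,i)$ with $(v,i+x_v)$ and leaving the numbers unchanged. Given an assignment $\mathbf p$, define $\mathbf p'$ by
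$$p_j'(\bar u)=\mathbb E_{x\sim\mu_U}\,p_j(x\bar u).$$

Tuples that differ only in their $\mathbb F_2$-coordinates have the same $U$, and each $x$ permutes them. So this averaging preserves sums and does not increase sums of squares. In particular, $R(\mathbf p')\le R(\mathbf p)$. By item 3 of Lemma 6,
$$q'(a)=q'(b)=\tfrac12\big(q(a)+q(b)\big),\tag{7}$$
where $q'$ now denotes the output of $\mathbf p'$.

Consider a grounding $\bar u$ of $\varphi_h$. By consistency of the marginals, the vector of its learnable atoms under $\mathbf p'$ is the expectation of the corresponding vector for $x\bar u$ under $\mathbf p$. If $x$ is good, every given atom has the same value on $\bar u$ and on $x\bar u$. Since $V_h$ is convex and takes values in $[0,1]$,
$$V_h(\mathbf p',\bar u)\le\mathbb E_x\,V_h(\mathbf p,x\bar u)+(k+1)\eta .$$
Taking sums or maxima over the at most $(n+1)^k$ groundings gives
$$F(\mathbf p')\le F(\mathbf p)+\zeta W,\qquad\text{where }\zeta=(k+1)(n+1)^k\eta .\tag{8}$$

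We have $\eta=2^{-\theta L/g}$ and $n=2|\Gamma|(L+1)$. So $8\zeta\le2^{-cn}$ for some $c>0$ depending only on $k$ and for all large $L$. Applying (7) and (8) to an optimal $\mathbf p$ proves item 1.

For item 2, let $\mathbf p$ be optimal. The difference $q-q'$ has mean zero. Under either hypothesis, the quadratic term in $q$ and the convexity of the other terms give
$$F(\mathbf p)\le F\Big(\frac{\mathbf p+\mathbf p'}2\Big)\le\frac{F(\mathbf p)+F(\mathbf p')}2-\frac18\|q-q'\|_2^2 .$$
By (8), $\|q-q'\|_2^2\le4\zeta W$. By (7), $\|q-q'\|_2^2\ge\frac12\big(q(a)-q(b)\big)^2$. ∎

**Corollary 2.** *Consider a family of programs of bounded width that returns the consequences of every Horn theory from every assignment within $\tau(n)>0$ of the optimum. Then $W/\tau\ge2^{cn}$ for some $c>0$ and infinitely many $n$. The direct encoding achieves $W/\tau=2^{O(n)}$.*

## 6 Conclusions

We have characterized exact inference with concave Łukasiewicz constraints. In the presence of a number domain it has the power of FPC. Soft clauses of fixed length suffice, because the sums in the objective do the counting. With polynomial weights, however, even Horn deduction requires exponentially accurate optimization, however the knowledge base is written.

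Two questions remain open. The first is to describe the queries that can be computed with polynomial weights and inverse polynomial tolerance. The second is whether a linear order on the sample removes the need for high precision, since the proof of Theorem 3 relies on the absence of such an order.

## References

1. Anderson, M., Dawar, A., Holm, B.: Maximum matching and linear programming in fixed-point logic with counting. In: LICS (2013). arXiv:1304.6870
2. Atserias, A., Bulatov, A., Dawar, A.: Affine systems of equations and counting infinitary logic. Theoretical Computer Science 410(18), 1666–1683 (2009)
3. Atserias, A., Dawar, A., Ochremiak, J.: On the power of symmetric linear programs. Journal of the ACM 68(4) (2021). arXiv:1901.07825
4. Atserias, A., Maneva, E.: Sherali–Adams relaxations and indistinguishability in counting logics. SIAM Journal on Computing 42(1), 112–137 (2013)
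5. Bach, S.H., Broecheler, M., Huang, B., Getoor, L.: Hinge-loss Markov random fields and probabilistic soft logic. Journal of Machine Learning Research 18(109), 1–67 (2017)
6. Berkholz, C., Nordström, J.: Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. In: LICS (2016)
7. Cai, J.Y., Fürer, M., Immerman, N.: An optimal lower bound on the number of variables for graph identification. Combinatorica 12(4), 389–410 (1992)
8. Deza, M., Maehara, H.: Metric transforms and Euclidean embeddings. Transactions of the American Mathematical Society 317(2), 661–671 (1990)
9. Diligenti, M., Gori, M., Maggini, M., Rigutini, L.: Bridging logic and kernel machines. Machine Learning 86(1), 57–88 (2012)
10. Giannini, F., Diligenti, M., Gori, M., Maggini, M.: Learning Łukasiewicz logic fragments by quadratic programming. In: ECML PKDD (2017)
11. Giannini, F., Diligenti, M., Gori, M., Maggini, M.: On a convex logic fragment for learning and reasoning. arXiv:1809.06778 (2018)
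12. Goldschlager, L.M., Shaw, R.A., Staples, J.: The maximum flow problem is log space complete for P. Theoretical Computer Science 21, 105–111 (1982)
13. Göös, M., Hollender, A., Jain, S., Maystre, G., Pires, W., Robere, R., Tao, R.: Separations in proof complexity and TFNP. In: FOCS (2022)
14. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoretical Computer Science 259, 613–622 (2001)
15. Grohe, M.: Fixed-point definability and polynomial time on graphs with excluded minors. Journal of the ACM 59(5) (2012)
16. Grohe, M., Kersting, K., Mladenov, M., Selman, E.: Dimension reduction via colour refinement. In: ESA (2014)
17. Immerman, N.: Relational queries computable in polynomial time. Information and Control 68, 86–104 (1986)
18. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Computational Mathematics and Mathematical Physics 20(5), 223–228 (1980)
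19. Mladenov, M., Kleinhans, L., Kersting, K.: Lifted inference for convex quadratic programs. In: AAAI (2017)
20. Otto, M.: Bounded Variable Logics and Counting. Lecture Notes in Logic, vol. 9. Springer (1997)
21. Soeteman, A., ten Cate, B., Funk, M., Kimelfeld, B., Lutz, C., Schönherr, M.: Neuro-relational programs: Unifying queries and neural computation over structured data. arXiv:2606.11946 (2026)
22. Vardi, M.Y.: The complexity of relational query languages. In: STOC, pp. 137–146 (1982)
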